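# Optimal Estimation and Inference for Multi-Phase Sufficient Dimension Reduction Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In a multi-phase dimension reduction model, the covariate subspace that governs the conditional distribution, density, or hazard of a response changes at unknown values of that response. Huang and Chiang (2017) proposed these models and left their estimation open. We solve this problem for a fixed number of continuous covariates whose density is bounded above and below on a ball. The regression is assumed to be Hölder smooth of known order $q>1$ in the covariates, and the phases to be distinct and nondegenerate, with known bounds, at a known resolution $\Delta$.

Let $N=n\Delta$. The number of phases and their dimensions can be recovered when $N$ exceeds a large multiple of $\log n$, but not when $N$ is below a small multiple. A phase subspace of dimension $d<2q$ is estimated at rate $N^{-1/2}$. Suppose that a $d$-dimensional phase introduces a direction whose strength grows at least as the $\alpha$th power of the distance from the change point, and that the two adjacent dimensions sum to at most $2q$. The minimax rate for that change point is then $\Delta N^{-1/\{2\alpha+1+\alpha d/(2q)\}}$. It is attained by a confidence bound whose coverage needs no growth condition. Not knowing $\alpha>0$ replaces $N$ by $N/\sqrt{\log\log N}$, and this loss is unavoidable. For nested subspaces and a regular onset, we also locate the smoothness threshold below which an unknown covariate distribution slows the rate.

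**KEYWORDS:** Adaptive confidence bound; Central subspace; Change point; Minimax rate; Multi-phase model; Structural dimension; Sufficient dimension reduction

## 1. Introduction

The dependence of a response $Y$ on covariates $X\in\mathbb R^p$ is often summarized by the sufficient dimension reduction (SDR) model

$$F_Y(y|x)=F(y,B^\top x) \tag{1.1}$$

of Li (1991) and Cook (1998). The smallest column space of $B$, the central subspace (CS), pools every direction that matters at any level of the response. It does not say which directions matter at which level, and it can be all of $\mathbb R^p$ even when one index suffices at each level. Prompted by house-price data, Huang and Chiang (2017, sec. 6) proposed the multi-phase model

$$F_Y(y|x)=F_\ell(y,B_\ell^\top x),\qquad \tau_{\ell-1}\le y<\tau_\ell,\quad \ell=1,\dots,s+1. \tag{1.2}$$

Here $F_\ell$ is unknown and $B_\ell$ spans an unknown subspace $\mathcal S_\ell$ of dimension $d_\ell$. They mentioned density and hazard analogues, and posed the task of estimating the subspaces, the functions $F_\ell$, and the change points. We know of no earlier estimator or lower bound for this problem.

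For a single phase, much is known. Xia (2007) estimated the CS by local smoothing, and Ma and Zhu (2013) derived an efficient estimator. Huang and Chiang (2017) chose the basis, dimension, and bandwidth by cross-validating a sum of integrated squares. Hristache et al. (2001) and Dalalyan, Juditsky, and Spokoiny (2008) repeatedly reshaped the smoothing window around a current subspace estimate. Integral transforms of the gradient were used by Zeng and Zhu (2010), and by Yuan et al. (2023) to obtain root-$n$ rates with a known covariate distribution. Klock, Lanteri, and Vigogna (2021) fitted directions within response slices and pooled them. Teng et al. (2026) let the index vary across classes of subjects. None of these methods locates the response values at which a subspace changes.

Change-point theory supplies some benchmarks. An abrupt change in distribution can be located at rate $n^{-1}$ (Dümbgen 1991), and a cusp of order $\alpha$ at rate $n^{-1/(2\alpha+1)}$ (Raimondo 1998). Gradual departures from a constant baseline were studied by Mallik, Banerjee, and Sen (2013) and Vogt and Dette (2015), and multiple changes in a mean by Verzelen et al. (2023). Phase-specific covariate effects on hazards go back to Blackstone, Naftel, and Turner (1986) and Liang, Self, and Liu (1990). In (1.2), however, nothing numerical stays constant within a phase. The conditional density may jump anywhere, and need not jump at $\tau_\ell$. A change point shows itself only through dependence on a new direction, which must be separated from an unknown function of the old directions under an unknown covariate distribution.

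We treat the distribution, density, and hazard models together. Let every phase have length at least $5\Delta$, where $\Delta$ may tend to zero, and put $N=n\Delta$. Under the design, smoothness, and nondegeneracy assumptions of Section 3.1, we prove the following.

1. The number of phases and all their dimensions are recovered if $N\ge C\log n$. This order is necessary. The subspace $\mathcal S_\ell$ is estimated at rate $N^{-1/2}$ if $d_\ell<2q$, whatever the dimension of the CS.

2. Suppose that the new component at distance $v\Delta$ to the right of $\tau_\ell$ has strength at least of order $v^\alpha$ and Hölder norm at most of order $v^\beta$. The second requirement is empty for $\beta=0$. If $d_\ell+d_{\ell+1}\le 2q$, the minimax rate for $\tau_\ell$ is
$$\Delta N^{-1/\kappa},\qquad \kappa=\kappa(\alpha,\beta,d_{\ell+1})=2\alpha+1+\frac{(\alpha-\beta)d_{\ell+1}}{2q}. \tag{1.3}$$

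3. The rate is attained by a confidence bound that remains valid without the growth condition. Adapting to an unknown $\alpha>\beta$ costs exactly a factor of order $\sqrt{\log\log N}$ in $N$.

4. Let $\Delta$ be fixed, $\alpha=\beta$, and $\mathcal S_\ell\subsetneq\mathcal S_{\ell+1}$. The rate $n^{-1/(2\alpha+1)}$ is attainable if $q>\alpha d_\ell/(2\alpha+1)$ and unattainable if $q<\alpha d_\ell/(2\alpha+1)$.

Thus the dimension of the new phase sets the rate, while the dimension of the old phase sets the smoothness threshold in item 4.

Section 2 presents the estimators, Section 3 their properties and the lower bounds, and Section 4 a discussion. All proofs are in the Appendices.

## 2. Estimation for the Multi-Phase Model

The data are $n$ independent copies of $(X,Y)$. The procedure uses the constants $q$, $L$, and $\Delta$ of Section 3.1. Throughout, $N=n\Delta$ and $a_n=(\log n)^2/n$.

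Let $\Omega$ be the closed unit ball of $\mathbb R^p$. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\Omega)$ with Lebesgue measure, and $\|\cdot\|_q$ is the Hölder norm of order $q$ on $2\Omega$. For matrices, $\|\cdot\|$ is the spectral norm. Given an orthogonal projection $P$, let $\mathcal H(P)\subset L^2(\Omega)$ consist of the functions of $Px$, and let $\operatorname{dist}(g,P)$ be the distance from $g$ to $\mathcal H(P)$.

### 2.1. Background

We take the response range of interest to be $(0,1]$. The phases are $J_\ell=(\tau_{\ell-1},\tau_\ell]$, with $\tau_0=0$ and $\tau_{s+1}=1$, and $P_\ell$ is the projection onto $\mathcal S_\ell$. For $I=(a,b]\subset(0,1]$, define

$$m_I(x)=\frac{P(Y\in I\mid X=x)}{|I|}\qquad\text{or}\qquad m_I(x)=\frac{P(Y\in I\mid Y>a,X=x)}{|I|}.$$

We call these the *density version* and the *hazard version*. In either version, the multi-phase model is

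$$m_I=m_I\circ P_\ell\ \text{ on }2\Omega\qquad\text{whenever } I\subset J_\ell. \tag{2.1}$$

If $F_Y$ is continuous in $y$, then (1.2) implies both versions. When $I$ is cut into two adjacent intervals $I'$ and $I''$, in either order,

$$|I|m_I=|I'|m_{I'}+w\,|I''|m_{I''}, \tag{2.2}$$

where $w=1$ in the density version and $w=1-|I'|m_{I'}$ in the hazard version.

A subspace can be read from finitely many linear functionals of $m_I$.

**Proposition 1.** Let $q>1$. There are smooth functions $\chi_1,\dots,\chi_T$, supported in the interior of $\Omega$ and depending only on $(p,q,L)$, for which the $p\times T$ matrix
$$\Gamma(g)=-\Big(\int g\nabla\chi_1,\dots,\int g\nabla\chi_T\Big)$$
has the following properties whenever $\|g\|_q\le L$. If $g=g\circ P$, its columns lie in the range of $P$. If $v$ is a unit vector with $\|v^\top\nabla g\|\ge1/L$, then $|v^\top\Gamma(g)|\ge1$.

We estimate $m_I$ as follows. Take a positive definite matrix $A$ with $\|A\|\le p^{-1/2}$, and tile $\mathbb R^p$ by the sets $A(k+[0,1)^p)$, $k\in\mathbb Z^p$. On each tile meeting $\Omega$, regress $\mathbf 1(Y_i\in I)/|I|$ on the polynomials in $X_i$ of degree less than $q$. In the hazard version, use only subjects with $Y_i>a$. If the regression is singular, use zero. We call the resulting function $\widehat m_I$ the *$A$-fit*.

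### 2.2. A Split-Sample Test for New Directions

Let $\widehat P_-$ and $\widehat P_+$, of ranks $d_-$ and $d_+$, be estimated projections for two consecutive phases. Put $J=\lfloor\log_2N\rfloor$. At *level* $j\in\{1,\dots,J\}$, let $t=2^{-j}$. For an interval $I$ of length $2\Delta t$, we test whether $m_I$ depends on anything beyond the old directions.

Call a *resolution* $i\in\{0,\dots,J\}$ admissible if $2^{id_+}a_n\le1$. For such $i$, put

$$h_i=(2^{id_+}a_n)^{1/d_-},\qquad A_i=(pI_p+h_i^{-2}\widehat P_-+4^i\widehat P_+)^{-1/2}.$$

If $d_-=0$, set $h_i=0$ and omit the middle term. Let $\mathcal V_i$ be the space of piecewise polynomials in $\widehat P_+x$, of degree less than $q$, on a cubic grid of side $2^{-i}$. Let $Q$ be the orthogonal projection onto $\mathcal H(\widehat P_-)^\perp$, and put $\mathcal W_i=Q\mathcal V_i$.

Fix an error probability $\gamma\in(0,1)$ and a *nominal pair* $0\le\beta^\circ\le\alpha^\circ$. Set
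$$j^\circ=\Big\lfloor\frac{\log_2N}{\kappa(\alpha^\circ,\beta^\circ,d_+)}\Big\rfloor,\qquad i^\circ=\Big\lfloor\frac{j^\circ(\alpha^\circ-\beta^\circ)}q\Big\rfloor,$$
$$\nu=\nu_{ij}=\big\lceil 8\log(24/\gamma)+16\log\{(1+|i-i^\circ|)(1+|j-j^\circ|)\}\big\rceil. \tag{2.3}$$

The test uses two subsamples. From the first, compute the $A_i$-fit, project it onto $\mathcal W_i$, and normalize it to a unit vector $\widehat u$, with $\widehat u=0$ if the projection vanishes. Divide the second into $\nu$ nearly equal groups, and compute the $A_i$-fit $\widehat m_I^{(b)}$ from each. Resolution $i$ rejects if

$$\langle\widehat u,\widehat m_I^{(b)}\rangle>K\Big\{\sqrt{\frac{\nu}{Nt}}+h_i^q\Big\}\quad\text{for more than half of the groups}. \tag{2.4}$$

Here $K$ is a sufficiently large constant depending on $(p,q,L,\gamma)$. The interval $I$ is *rejected* if some admissible resolution rejects.

*Remark 1.* Learning a test direction on one subsample and evaluating it on another follows Kim and Ramdas (2024) and Lundborg et al. (2024). The majority vote is the median-of-means device of Nemirovsky and Yudin (1983).

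### 2.3. Computational Algorithm

Let $R\ge0$ be the least integer with $q^{R+1}\ge p$. Split the sample into $R+3$ nearly equal parts: one for Step 1, $R$ for Step 2, and two for Step 3. Put
$$e(d)=N^{-1/2}+a_n^{q/d},\qquad e(0)=N^{-1/2}.$$

*Step 1. Find the phases.*

*Step 1.1.* Cut $(0,1]$ into blocks of length $\Delta$. For each block $I$, compute the $a_n^{1/p}I_p$-fit. Attach to $I$ the projection onto the left singular vectors of $\Gamma(\widehat m_I)$ whose singular values exceed $1/2$.

*Step 1.2.* Link neighboring blocks whose projections differ by at most $1/(4L)$. A *run* is a maximal linked chain of at least three blocks. Let $\widehat s+1$ be the number of runs. Let $\widehat P_\ell$ be the projection attached to the second block of run $\ell$, and let $\widehat d_\ell$ be its rank.

*Step 2. Refine the subspaces.* For $r=1,\dots,R$, use a new part of the sample to refit that second block, with
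$$A=(pI_p+h^{-2}\widehat P_\ell)^{-1/2},\qquad h=\max\{a_n^{q^r/p},\,e(\widehat d_\ell)^{1/q}\}.$$
Replace $\widehat P_\ell$ by the projection onto the $\widehat d_\ell$ leading left singular vectors of $\Gamma(\widehat m_I)$.

*Step 3. Locate the change points.* For $\ell\le\widehat s$, take $(\widehat P_-,\widehat P_+)=(\widehat P_\ell,\widehat P_{\ell+1})$. Let $U_0$ be the right endpoint of the first block of run $\ell+1$.

*Step 3.1.* For $j=1,\dots,J$ and $t=2^{-j}$, test $(y-2\Delta t,y]$ at the two points $y=U_{j-1}-\Delta t$ and $y=U_{j-1}-2\Delta t$. Let $U_j$ be the smallest $y$ whose interval is rejected, or $U_{j-1}$ if neither is. Return $\overline\tau_\ell=U_J$.

*Step 3.2.* Obtain $\underline\tau_\ell$ by the mirror image of this search. Start from the left endpoint of the last block of run $\ell$, move to the right, test the intervals $(y,y+2\Delta t]$, and interchange the two projections.

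Step 2 is a form of the structure adaptation of Hristache et al. (2001). The algorithm consists of linear least squares, orthogonal projections, and singular value decompositions. It involves no search over the Grassmann manifold.

## 3. Asymptotic Properties

### 3.1. Notations and Assumptions

The quantities $p$, $q>1$, and $L\ge1$ are fixed, and $1/\Delta$ is an integer. The resolution $\Delta$, the number of phases, and the law of $(X,Y)$ may depend on $n$. We assume (2.1) in one of its versions, together with the following conditions.

**A1.** On $2\Omega$, $X$ has a Lebesgue density between $1/L$ and $L$. In the hazard version, $P(Y>1\mid X=x)\ge1/L$ there.

**A2.** $\|m_I\|_q\le L$ for every interval $I\subset(0,1]$.

**A3.** Every phase has length at least $5\Delta$, and $\|P_\ell-P_{\ell+1}\|\ge1/L$. For every interval $I\subset J_\ell$ of length $\Delta$ and every unit vector $v\in\mathcal S_\ell$, $\|v^\top\nabla m_I\|\ge1/L$.

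Assumption A2 holds if the conditional density or hazard is uniformly Hölder smooth in $x$. Neither the covariate density nor the dependence of the conditional density on $y$ needs to be continuous. Assumption A3 says that every direction of a phase is visible throughout that phase at resolution $\Delta$.

The accuracy with which $\tau_\ell$ can be located depends on how quickly a new direction emerges. For $0\le\beta\le\alpha$, consider the following growth condition.

**M$_+(\alpha,\beta)$.** For every $v\in(0,1]$, one can write $m_{(\tau_\ell,\tau_\ell+v\Delta]}=g+r$, where $g=g\circ P_\ell$, $r=r\circ P_{\ell+1}$, and
$$\operatorname{dist}(r,P_\ell)\ge v^\alpha/L,\qquad \|r\|_q\le Lv^\beta .$$

Condition M$_-(\alpha,\beta)$ is the mirror image. It concerns $(\tau_\ell-v\Delta,\tau_\ell]$ and interchanges $P_\ell$ and $P_{\ell+1}$.

For $\beta=0$ one may take $g=0$, so the condition only bounds from below the lack of fit of the old subspace. The case $\alpha=0$ is an abrupt change. The case $\alpha=\beta$ is a *regular onset*, as when $r$ is $v^\alpha$ times a fixed function. Condition M$_+$ requires $\mathcal S_{\ell+1}\not\subset\mathcal S_\ell$.

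All upper bounds below are uniform over the laws satisfying the stated assumptions and over the choice of $\ell$.

### 3.2. Consistency, Convergence Rates, and Confidence Bounds

**Theorem 1.** Suppose that A1–A3 hold and $N\ge C_0\log n$, where $C_0$ is a sufficiently large constant depending on $(p,q,L)$.

(i) With probability tending to one, $\widehat s=s$ and $\widehat d_\ell=d_\ell$ for all $\ell$.

(ii) For each $\ell$, $\|\widehat P_\ell-P_\ell\|=O_p(e(d_\ell))$. This is $O_p(N^{-1/2})$ if $d_\ell<2q$.

(iii) Suppose also that (1.2) holds, $Y>0$, and $\Delta$ is fixed. For $y\in J_\ell$, let $\widehat m_{(0,y]}$ be the fit from the last part of the sample with $A=(pI_p+n^{2/(2q+\widehat d_\ell)}\widehat P_\ell)^{-1/2}$. Then
$$\|y\,\widehat m_{(0,y]}-F_Y(y|\cdot)\|=O_p(n^{-q/(2q+d_\ell)}).$$

*Proof.* See Appendix B. □

For the change-point rates, let $\kappa$ be as in (1.3). We require

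$$N^\zeta a_n\to0,\qquad \zeta=\frac{2(\alpha-\beta)d_{\ell+1}+(\kappa-1)d_\ell}{2q\kappa}. \tag{3.1}$$

Since $N\le n$, it suffices that $\zeta<1$. This holds for all $(\alpha,\beta)$ if $d_\ell+d_{\ell+1}\le2q$, because $2(\alpha-\beta)\le\kappa-1$. For $\alpha=\beta$ it holds if $q>\alpha d_\ell/(2\alpha+1)$. In particular, it always holds for an abrupt change.

**Theorem 2.** Under the assumptions of Theorem 1, the following hold for each $\ell\le s$.

(i) Without any growth condition, $P(\tau_\ell\le\overline\tau_\ell)\ge1-\gamma-o(1)$.

(ii) If M$_+(\alpha,\beta)$ and (3.1) hold, there is a constant $M$ such that
$$P\big\{0\le\overline\tau_\ell-\tau_\ell\le M\Delta(N/\lambda_N)^{-1/\kappa}\big\}\ge1-2\gamma-o(1),$$
where
$$\lambda_N=\begin{cases}1&\text{if }(\alpha,\beta)=(\alpha^\circ,\beta^\circ),\\ \sqrt{\log\log N}&\text{for any other pair with }\alpha>\beta,\\ \log\log N&\text{for any other pair with }\alpha=\beta.\end{cases}$$
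With the second value of $\lambda_N$, the bound is uniform over $\alpha$ in any compact subset of $(\beta,\infty)$ on which (3.1) holds uniformly.

The mirror statements hold for $\underline\tau_\ell$ and M$_-$, with $d_\ell$ and $d_{\ell+1}$ interchanged.

*Proof.* See Appendix B. □

Thus $[\underline\tau_\ell,\overline\tau_\ell]$ has asymptotic coverage at least $1-2\gamma$ under A1–A3 alone, and each endpoint adapts to the growth on its own side. Under M$_+$, the endpoint $\overline\tau_\ell$ is also a point estimator. If growth conditions are known on both sides, one uses the endpoint with the smaller $\kappa$.

### 3.3. Minimax Lower Bounds

In this subsection $\Delta\le1/11$, and $\mathcal S_-\ne\mathcal S_+$ are fixed subspaces of dimensions $d_-$ and $d_+$. The constant $L$ is sufficiently large and $c>0$ is sufficiently small, both depending on $p$, $q$, the subspaces, and the exponents. The statements hold for all large $n$.

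Let $\mathcal P$ be the set of laws that satisfy (1.2), and A1–A3 in both versions. Let $\mathcal P_1$ be the subset with $s=1$ and $(\mathcal S_1,\mathcal S_2)=(\mathcal S_-,\mathcal S_+)$. Lower bounds over these sets apply to the distribution, density, and hazard models alike.

**Theorem 3.** Let $N\to\infty$ and $\mathcal S_+\not\subset\mathcal S_-$. The following hold for every estimator $\widehat\tau$, even if $X$ is known to be uniform on $2\Omega$.

(i) Let $\kappa=\kappa(\alpha,\beta,d_+)$. Some law in $\mathcal P_1$ satisfying M$_+(\alpha,\beta)$ has
$$P(|\widehat\tau-\tau_1|\ge c\Delta N^{-1/\kappa})\ge1/3 .$$
If $\mathcal S_-\not\subset\mathcal S_+$ and M$_-(\alpha',\beta')$ is also imposed, the same holds with $\kappa$ replaced by $\min\{\kappa,\kappa(\alpha',\beta',d_-)\}$.

(ii) Let $\beta<\underline\alpha<\overline\alpha$. For some $\alpha\in[\underline\alpha,\overline\alpha]$, some law in $\mathcal P_1$ satisfying M$_+(\alpha,\beta)$ has
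$$P\big\{|\widehat\tau-\tau_1|\ge c\Delta(N/\sqrt{\log\log N})^{-1/\kappa(\alpha,\beta,d_+)}\big\}\ge1/3 .$$

*Proof.* See Appendix B. □

*Remark 2.* Let $d_-+d_+\le2q$ and $\alpha>\beta$. If neither subspace contains the other, and the same growth condition holds on both sides, the minimax exponent involves $\min(d_-,d_+)$. If the subspaces are nested, only the larger phase can satisfy a growth condition, and the exponent involves $\max(d_-,d_+)$.

The next two theorems concern the conditions $N\ge C_0\log n$ and (3.1).

**Theorem 4.** If $N\le c\log n$, then every estimator $\widehat s$ has $P(\widehat s\ne s)\ge1/3$ for some law in $\mathcal P$.

**Theorem 5.** Let $\Delta$ be fixed, $\mathcal S_-\subsetneq\mathcal S_+$, and $q<\alpha d_-/(2\alpha+1)$. For every estimator $\widehat\tau$, some law in $\mathcal P_1$ satisfying M$_+(\alpha,\alpha)$ has
$$P\big\{|\widehat\tau-\tau_1|\ge c\Delta n^{-2/(2\alpha+1+\alpha d_-/q)}\big\}\ge1/3 .$$
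This rate is polynomially slower than $n^{-1/(2\alpha+1)}$.

*Proofs.* See Appendix B. □

The proof of Theorem 3 uses the random-sign alternatives of nonparametric testing (Ingster and Suslina 2003) and the mixing over scales of Spokoiny (1996). The proof of Theorem 5 perturbs the design and the regression with the same signs, an idea of Robins et al. (2009).

## 4. Concluding Remarks and Discussion

All components of the multi-phase model can be estimated without a linearity condition or a smooth covariate density. The number of phases may be of order $n/\log n$. The rates depend on the dimensions of individual phases, so they remain useful when the CS gives no reduction.

Our procedure works with increments of the counting process $\mathbf 1(Y\le y)$. The construction for Theorem 4 shows why. An inserted phase there changes $F_Y$ by $O(\Delta)$ on an interval of length $5\Delta$. Its contribution to an integrated squared error is $O(\Delta^3)$, which is below $1/n$ once $\Delta\ll n^{-1/3}$. Increments still reveal the phase when $\Delta$ is a large multiple of $\log n/n$.

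Several limitations remain. We take $p$ fixed, the covariates continuous, and the response uncensored. The thresholds depend on $q$, $L$, and $\Delta$, and we have not calibrated them numerically. The confidence statements concern one change point at a time. We have shown that (3.1) is sharp only for fixed $\Delta$, nested subspaces, and a regular onset, and not at equality. The exact minimax rate when (3.1) fails is open.

## Appendix A: Technical Lemmas

The letters $c$ and $C$ denote positive constants that do not depend on $n$, $\Delta$, or the law.

*Proof of Proposition 1.* Since $q>1$, the set $\{v^\top\nabla g:\|g\|_q\le L,\ |v|=1\}$ is relatively compact in $L^2(\Omega)$. Take an orthonormal basis of smooth functions supported in the interior of $\Omega$. For some $T$, every member of the set is within $1/(2L)$ of the span of the first $T$ basis functions. Multiply these functions by $2L$ to obtain $\chi_1,\dots,\chi_T$. Both claims follow from $-\int g\nabla\chi_k=\int\chi_k\nabla g$. □

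**Lemma 1.** Assume A1 and A2. Fix $I$ and $A$, and use a subsample of size $n'\le n$ with $n'\det A/\log n\to\infty$. Condition on its covariates and, in the hazard version, on its risk set. Outside an event of probability at most $n^{-2}$, the following hold for large $n$.

(a) The mean of $\widehat m_I$ is $\Pi m_I$, where $\Pi$ is a linear operator. If $g_1=g_1\circ P$ and $g_2=g_2\circ P'$, then
$$\|\Pi(g_1g_2)-g_1g_2\|\le C\|g_1\|_q\|g_2\|_q(\|PA\|+\|P'A\|)^q .$$

(b) $\operatorname{var}\langle\phi,\widehat m_I\rangle\le C\|\phi\|^2/(n'|I|)$ for every $\phi\in L^2(\Omega)$.

(c) If $|\phi|\le1$ and $0<x\le1$, then $P(|\langle\phi,\widehat m_I-\Pi m_I\rangle|>x)\le2e^{-cn'|I|x^2}$.

*Proof.* Tiles have diameter at most one, so those meeting $\Omega$ lie in $2\Omega$. There are at most $C/\det A\le Cn$ of them. Divide each into $\lceil4pq^2\rceil^p$ congruent subtiles, and put $n_A=n'\det A$. By A1 and Chernoff's bound, outside an event of probability $n^{-2}$, every subtile contains between $cn_A$ and $Cn_A$ of the subjects used.

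Let $g$ be a polynomial of degree less than $q$. By Markov's inequality for polynomials, $|g|$ is at least half of its supremum over a tile throughout some subtile. Hence
$$\sup_{\rm tile}g^2\le Cn_A^{-1}\sum_{X_k\in\rm tile}g(X_k)^2 .$$
The reproducing kernel of these polynomials, under the inner product given by this sum, is therefore bounded by $C/n_A$. Thus
$$\widehat m_I(x)=\sum_kW_k(x)\mathbf 1(Y_k\in I)/|I|,$$
where $W_k$ is supported on the tile of $X_k$, $|W_k|\le C/n_A$, and $\sum_k|W_k|\le C$. The operator $\Pi g=\sum_kW_k\,g(X_k)$ reproduces polynomials of degree less than $q$ on each tile.

For (a), expand $(u,u')\mapsto g_1(u)g_2(u')$ about $(Px_0,P'x_0)$, with $x_0$ in the tile. The Taylor polynomial is a polynomial in $x$ of degree less than $q$, and the remainder obeys the stated bound.

The indicators are conditionally independent, with variances at most $L|I|$. By Cauchy–Schwarz on each tile, $\sum_k\langle\phi,W_k\rangle^2\le C\|\phi\|^2/n'$, which gives (b). If $|\phi|\le1$, then $|\langle\phi,W_k\rangle|\le C/n'$, and Bernstein's inequality gives (c). □

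Each proof below involves $O(n)$ fits. The exceptional events of Lemma 1 thus have total probability $o(1)$, and we omit them.

**Lemma 2.** Let $P$ and $\widehat P$ have equal rank, with $\delta=\|P-\widehat P\|$. Then $|g\circ P-g\circ\widehat P|\le C\|g\|_q\delta$ on $\Omega$, and
$$|\operatorname{dist}(g,P)-\operatorname{dist}(g,\widehat P)|\le C\|g\|_q\delta .$$

*Proof.* The first claim holds because $g$ is Lipschitz. Rotating through the principal angles gives an orthogonal matrix $O$ with $\widehat P=OPO^\top$ and $\|O-I_p\|\le2\delta$. As $\Omega$ is rotation invariant, $\operatorname{dist}(g,\widehat P)=\operatorname{dist}(g\circ O,P)$. Finally, $\|g\circ O-g\|\le C\|g\|_q\delta$. □

In the next lemma, the subscripts $-$ and $+$ stand for $\ell$ and $\ell+1$.

**Lemma 3.** Assume A1–A3 and $N\to\infty$. Condition on projections $\widehat P_\pm$ of the correct ranks, with $\delta_\pm=\|\widehat P_\pm-P_\pm\|\le M_0e(d_\pm)$. If $K$ is large enough in terms of $M_0$, the following hold at level $j$, with $t=2^{-j}$, for large $n$.

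(a) If $I\subset J_\ell$, resolution $i$ rejects with probability at most $e^{-\nu_{ij}/8}$.

(b) Assume M$_+(\alpha,\beta)$, (3.1), and $t\ge N^{-1/\kappa}$. Let $I=(y-2\Delta t,y]$ with $\Delta t\le y-\tau_\ell<2\Delta t$. There is an admissible $i=j(\alpha-\beta)/q+O(1)$ that fails to reject with probability at most $C/\Lambda$, where
$$\Lambda=\frac{Nt^{2\alpha+1}}{\sqrt{\nu D}+\nu},\qquad D=t^{-(\alpha-\beta)d_+/q},\qquad\nu=\nu_{ij}.$$

*Proof.* For positive semidefinite matrices, $\det(I_p+M_1+M_2)\le\det(I_p+M_1)\det(I_p+M_2)$. Hence $\det A_i\ge ca_n$. Since $\nu\le C\log\log N$, Lemma 1 applies to every group. The definition of $A_i$ gives
$$\|P_-A_i\|\le h_i+\delta_-,\qquad\|P_+A_i\|\le2^{-i}+\delta_+ .$$
With $V=1/(Nt)$, we also have $\delta_-\le M_0(\sqrt V+h_i^q)$.

(a) By Lemma 2, $\|Qm_I\|\le C\delta_-$. Given $\widehat u$, Lemma 1 shows that each statistic in (2.4) has mean at most $C(\delta_-+h_i^q)$ and variance at most $C\nu V$. For large $K$, each exceeds the threshold with probability at most $1/4$. The groups are independent, so Hoeffding's inequality proves the claim.

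(b) *Choice of resolution.* Let $\eta>0$ be a small constant, to be fixed below. We may assume that $\Lambda$ exceeds a large constant, since otherwise the claim is trivial. Take the least $i$ with $2^{-iq}\le\eta t^{\alpha-\beta}$. Then $2^i\le CN^{1/2}$ and $2^{id_+}\le CD\le CN^\zeta$. So $i$ is admissible, and $\dim\mathcal W_i\le CD$. From (3.1) and $t\ge N^{-1/\kappa}$,
$$a_n^{q/d_+}=o(t^{\alpha-\beta}),\qquad h_i^q=o\big(N^{-(\kappa-1)/(2\kappa)}\big)=o(t^\alpha D^{-1/4}). \tag{A.1}$$
Since $N^{-1/2}\le\sqrt V\le t^\alpha/\sqrt\Lambda$, it follows that
$$\delta_-+h_i^q+t^\beta(\delta_++2^{-iq})\le C\eta t^\alpha . \tag{A.2}$$
The constants in (A.2) and in the next paragraph do not depend on $\eta$.

*Size of the signal.* By (2.2) and M$_+$, we can write $m_I=g_1+w_1r$. Here $g_1$ and $w_1$ are functions of $P_-x$ with bounded Hölder norms, and $1/(2L)\le w_1\le1$. Also $r=r\circ P_+$, $\|r\|_q\le Ct^\beta$, and $\operatorname{dist}(r,P_-)\ge t^\alpha/L$. Put $\rho=Qr$ and $\widehat w=w_1\circ\widehat P_-$. Multiplication by $\widehat w$ commutes with $Q$, so Lemma 2 gives
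$$\|Qm_I-\widehat w\rho\|\le C\delta_-,\qquad\|\rho\|\ge t^\alpha/L-C\delta_- .$$
Piecewise Taylor approximation of $r\circ\widehat P_+$ gives $\rho'\in\mathcal W_i$ with $\|\rho-\rho'\|\le Ct^\beta(\delta_++2^{-iq})$. Let $\theta$ be the projection of $m_I$ onto $\mathcal W_i$. Since $\langle\widehat w\rho,\rho\rangle\ge\|\rho\|^2/(2L)$, (A.2) shows for small $\eta$ that
$$\|\theta\|\ge\langle Qm_I,\rho'\rangle/\|\rho'\|\ge ct^\alpha .$$
By Lemma 1(a) and (A.2), every fit has bias at most $C\eta t^\alpha$. Fix $\eta$ so that this is at most $\|\theta\|/8$.

*Power.* Write the projected fits as $\theta_b+\xi_b$, where $\xi_b$ is centered and $b=0$ denotes the first subsample. Then $\|\theta_b-\theta\|\le\|\theta\|/8$, so $\langle\theta_0,\theta_b\rangle\ge\|\theta\|^2/2$. Fix $b\ge1$. By Lemma 1(b), outside an event of probability $C/\Lambda$,
$$|\langle\xi_0,\theta_b\rangle|\le\|\theta\|^2/4,\qquad\|\xi_0\|^2\le\Lambda VD .$$
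Since $\|\theta\|^2\ge c\Lambda V(\sqrt{\nu D}+\nu)$, these inequalities give
$$\langle\widehat u,\theta_b\rangle\ge\frac{\|\theta\|^2}{4(2\|\theta\|+\sqrt{\Lambda VD})}\ge c_1\sqrt{\Lambda\nu V}.$$
Outside a further event of probability $C/\Lambda$, $|\langle\widehat u,\xi_b\rangle|$ is at most a third of the last quantity. Because $\Lambda\nu V\ge t^{2\alpha}/(2\sqrt D)$ and $\Lambda$ is large, (A.1) shows that the threshold is also at most a third of it. Each group therefore fails to exceed the threshold with probability at most $C/\Lambda$. Markov's inequality for the number of failing groups completes the proof. □

For the lower bounds, write $z=y/\Delta$ and consider

$$F_Y(y|x)=\tfrac12\{y+\Delta G(z,x)\},\qquad0\le y\le1, \tag{A.3}$$

with the remaining mass $1/2$ at $y=2$. The function $G$ vanishes at $z=0$ and $z=1/\Delta$, and $X$ is supported on $2\Omega$. For a subspace $\mathcal S$ with orthonormal coordinates $u_k$, let
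$$\Psi_{\mathcal S}(z,x)=\cos(\pi z/2)\sum_ku_k^2+\sin(\pi z/2)\sum_ku_k^3 .$$

**Lemma 4.** Suppose that $G$ is continuous and that, on each phase with subspace $\mathcal S$,
$$G=\varepsilon\rho(z)\Psi_{\mathcal S}+H .$$
Assume that $\rho\in[0,1]$ has Lipschitz constant at most $C$, and that $\max\{\rho(z),\rho(z+1)\}\ge c$ whenever $(z,z+1]$ lies in the rescaled phase. Assume that $H(z,\cdot)$ depends only on the projection onto $\mathcal S$, that $\|\partial_zH\|_q\le C\varepsilon$, and that $H$ is Lipschitz in $z$ and supported on a $z$-interval of length $o(1)$. Then, for small fixed $\varepsilon$ and large $L$ and $n$, the following hold in both versions.

(a) Formula (A.3) defines a law satisfying (1.2), A2, and the gradient condition of A3.

(b) Suppose that $G(z_0,\cdot)=0$ at the change point $\Delta z_0$. Then M$_\pm(\alpha,\beta)$ holds if, for $0<v\le1$,
$$\operatorname{dist}\{G(z_0\pm v,\cdot),P_\mp\}\ge cv^{\alpha+1},\qquad\|G(z_0\pm v,\cdot)\|_q\le Cv^{\beta+1}. \tag{A.4}$$

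*Proof.* (a) The conditional density $(1+\partial_zG)/2$ is at least $1/4$ and has bounded Hölder norm. Also $1-F_Y\ge1/2$ on $[0,1]$. This gives (1.2) and A2.

For $I=(a,a+\Delta]$ and $z=a/\Delta$, the gradient $\nabla m_I$ in the two versions is
$$\tfrac12\nabla\{G(z+1)-G(z)\}\quad\text{and}\quad\frac1{2-a}\nabla\Big\{G(z+1)-\Big(1-\frac{\Delta}{2-a}\Big)G(z)\Big\}+O(\varepsilon^2).$$
The contribution of $H$ is $o(1)$. The coefficient vectors of $\Psi_{\mathcal S}$ at $z$ and $z+1$ are perpendicular. The remaining main term is therefore the gradient of $b_1\sum u_k^2+b_2\sum u_k^3$, with $|(b_1,b_2)|\ge c\varepsilon$. The monomials $u_k$ and $u_k^2$ are linearly independent, so its derivative in any unit direction of $\mathcal S$ has norm at least $c\varepsilon$.

(b) On the interval of length $v\Delta$ on either side of the change point $\tau$, we have $vm_I=\varphi\{G(z_0\pm v,\cdot)\}$ for a scalar function $\varphi$. It is affine, except on the left in the hazard version. There, with $a=\tau-v\Delta$,
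$$\varphi(G)=\frac{v-G}{2-a-\Delta G},\qquad\varphi'(G)=-\frac{2-\tau}{(2-a-\Delta G)^2}.$$
In all cases $\varphi$ has bounded derivatives and $|\varphi'|\ge c$. Take $g=\varphi(0)/v$ and $r=\{\varphi(G)-\varphi(0)\}/v$, so that $\|r\|_q\le C\|G\|_q/v$.

The squared distance to $\mathcal H(P)$ is an integral of variances along the fibers of $P$, and a variance is half a mean squared difference. Hence $\operatorname{dist}(r,P_\mp)\ge c\operatorname{dist}(G,P_\mp)/v$. □

## Appendix B: Proofs of the Main Results

### Proof of Theorem 1

Call a block *pure* if it lies in one phase. For a pure block in $J_\ell$, Proposition 1 shows that $\Gamma(m_I)$ has range $\mathcal S_\ell$ and nonzero singular values at least one.

Suppose that $\|\Gamma(\widehat m_I)-\Gamma(m_I)\|=\epsilon<1/2$. Then exactly $d_\ell$ estimated singular values exceed $1/2$. Every unit vector in the estimated subspace is $\Gamma(\widehat m_I)w$ for some $|w|\le2$. Hence
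$$\|\widehat P-P_\ell\|\le2\epsilon . \tag{B.1}$$

(i) In Step 1, the bias is $O(a_n^{q/p})$. By Lemma 1(c), a union bound, and $N\ge C_0\log n$, every pure block has $\epsilon\le1/(20L)$ with probability tending to one.

On this event, neighboring pure blocks of one phase are linked. The projections of pure blocks in adjacent phases differ by at least $4/(5L)$. Such blocks cannot be linked directly, or through the single impure block between them. Every phase contains at least four pure blocks. Each run thus consists of the pure blocks of one phase and at most one impure block at each end. Its second block is pure. This proves (i), and shows that
$$\tau_\ell<U_0<\tau_\ell+2\Delta . \tag{B.2}$$

(ii) The second block of run $\ell$ is one of two deterministic blocks. Let $\delta_r$ be the subspace error after $r$ refinements, and write $e=e(d_\ell)$. Lemma 1 and (B.1) give $\delta_0=O_p(a_n^{q/p}+e)$.

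Suppose that $\delta_{r-1}=O_p(a_n^{q^r/p}+e)$. This is $O_p(h)$ for the bandwidth of refinement $r$, so $\|P_\ell A\|=O_p(h)$. Also $\det A\ge ch^{d_\ell}\ge ca_n$. Applying Lemma 1 to the new subsample gives
$$\delta_r=O_p(h^q+N^{-1/2})=O_p(a_n^{q^{r+1}/p}+e).$$
At $r=R$ this is $O_p(e)$.

(iii) Under (1.2), $y\,m_{(0,y]}=F_Y(y|\cdot)$ is a function of $P_\ell x$. Let $h=n^{-1/(2q+d_\ell)}$. For fixed $\Delta$ we have $e=O(h)$, so the bias is $O_p(h^q)$. The fit lies in a space of dimension $O(h^{-d_\ell})$. By Lemma 1(b), the integrated variance of $y\,\widehat m_{(0,y]}$ is $O(n^{-1}h^{-d_\ell})$. □

### Proof of Theorem 2

By Theorem 1, there is an $M_0$ such that, with probability at least $1-\gamma/2-o(1)$, (B.2) and the conditions on $\widehat P_\pm$ in Lemma 3 hold. Condition on Steps 1 and 2 on this event.

The test at level $j$ can be defined at every point of the grid $\Delta2^{-j}\mathbb Z$, whether or not the search visits it. We use only union bounds over deterministic grid points, so reusing the data across levels causes no difficulty.

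(i) Suppose that the search first falls below $\tau_\ell$ at level $j$, and let $t=2^{-j}$. A rejection then occurred at one of the two grid points in $[\tau_\ell-2\Delta t,\tau_\ell)$. Both corresponding intervals lie in $J_\ell$. By Lemma 3(a) and (2.3), the probability that this ever happens is at most
$$2\sum_{i,j}e^{-\nu_{ij}/8}\le\frac\gamma{12}\Big\{\sum_{k\in\mathbb Z}(1+|k|)^{-2}\Big\}^2\le\frac\gamma2 .$$

(ii) Let $y_j$ be the grid point in $[\tau_\ell+\Delta t,\tau_\ell+2\Delta t)$. If $U_{j-1}<\tau_\ell+4\Delta t$, then either $U_{j-1}\le y_j$ or $y_j$ is one of the two points tested. A rejection at $y_j$ therefore ensures $U_j<\tau_\ell+2\Delta t$. Starting from (B.2), rejections at $y_1,\dots,y_{j_0}$ imply
$$\overline\tau_\ell<\tau_\ell+2\Delta2^{-j_0}.$$

Let $j_0$ be the largest level with $2^{-j_0}\ge M_1(N/\lambda_N)^{-1/\kappa}$. If there is none, (B.2) already gives the required upper bound. By Lemma 3(b), the probability that one of these rejections fails is at most
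$$C\sum_{j\le j_0}\Big\{\frac{\sqrt{\nu_j}\,2^{j\kappa}}N+\frac{\nu_j\,2^{j(2\alpha+1)}}N\Big\}, \tag{B.3}$$
where $\nu_j$ corresponds to the resolution supplied by that lemma.

For the nominal pair, $\nu_j\le C(1+j^\circ-j)$. Each summand is then at most $C(1+j^\circ-j)2^{-\kappa(j^\circ-j)}$, and $2^{j^\circ-j_0}\ge M_1/2$. So (B.3) is at most $\gamma$ for large $M_1$.

For any pair, $\nu_j\le C\log\log N$. If $\alpha=\beta$ and $\lambda_N=\log\log N$, then (B.3) is at most $CM_1^{-\kappa}$. If $\alpha>\beta$ and $\lambda_N=\sqrt{\log\log N}$, it is at most
$$CM_1^{-\kappa}+C(\log\log N)N^{-1+(2\alpha+1)/\kappa},$$
and the second term tends to zero. These bounds are uniform on the stated compact sets of exponents. Together with (i), this proves (ii) with $M=4M_1$.

Identity (2.2) is symmetric in the two subintervals, so the same proof applies to $\underline\tau_\ell$. □

### Proof of Theorem 3

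*The reference law.* Let $X$ be uniform on $2\Omega$, and write $\Psi_\pm=\Psi_{\mathcal S_\pm}$. Take $z_1=5$ and $z_2\in(5,21/4]$. Define $G_*=\varepsilon\rho_-\Psi_-+\varepsilon\rho_+\Psi_+$, where
$$\rho_-(z)=\{\min(z,1,z_1-z)\}_+^{\alpha'+1},\qquad\rho_+(z)=\{\min(z-z_2,1,\Delta^{-1}-z)\}_+^{\alpha+1}.$$
Take $\alpha'=0$ if M$_-$ is not imposed. The function $G_*$ vanishes on $[z_1,z_2]$. Denote the resulting law (A.3) by $\mathbb P_*$.

*The perturbations.* For $t\le z_2-z_1$ with $t\to0$, let $\omega=t^{-(\alpha-\beta)/q}$. Fix a nonzero smooth function $\phi$ on $\mathbb R^{d_+}$, supported in the ball of radius $1/4$. With $u$ the coordinates of $P_+x$, put
$$\xi(x)=\sum_k\sigma_k\phi(\omega u-k).$$
The sum runs over $k\in\mathbb Z^{d_+}$ with $|k|\le\omega/4$, and the $\sigma_k$ are independent uniform signs. The number of bumps is of order $\omega^{d_+}$, and their supports are disjoint. Let $\psi(v)=\min(v^{\alpha+1},1,3-v)$ on $[0,3]$ and $\psi=0$ elsewhere. Define
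$$H_+(z,x)=\varepsilon t^{\alpha+1}\psi\Big(\frac{z-z_2+t}t\Big)\xi(x). \tag{B.4}$$

We claim that $G_*+H_+$, with change point $\Delta z_0$ and $z_0=z_2-t$, gives a law in $\mathcal P_1$ satisfying M$_+(\alpha,\beta)$.

Since $\|\xi\|_q\le C\omega^q$, we have $\|\partial_zH_+\|_q\le C\varepsilon t^\beta$, so Lemma 4 applies. The second inequality of (A.4) also follows, because $t^{\alpha+1}\psi(v/t)\omega^q\le Cv^{\beta+1}$.

For the first inequality, choose a unit vector $a\perp\mathcal S_-$ with $P_+a\ne0$. Choose a smooth $\chi\ge0$, supported in the interior of $\Omega$ and equal to one on $\frac34\Omega$. The function
$$\Theta=\omega^{-8}\partial_a^4(\chi\,\partial_a^4\xi)$$
is orthogonal to $\mathcal H(P_-)$ and to all cubic polynomials. It satisfies $\|\Theta\|\le C$ and $\langle\Theta,\xi\rangle=\omega^{-8}\int\chi(\partial_a^4\xi)^2\ge c$. Hence $\operatorname{dist}(b_1\Psi_++b_2\xi,P_-)\ge c|b_2|$.

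Moreover, $\partial_a\Psi_+(z,\cdot)\ne0$ for every $z$, so $\operatorname{dist}(\Psi_+,P_-)\ge c$ by periodicity in $z$. The former distance is thus also at least $c|b_1|-C|b_2|$, and hence at least $c(|b_1|+|b_2|)$. The claim follows from
$$(v-t)_+^{\alpha+1}+t^{\alpha+1}\psi(v/t)\ge cv^{\alpha+1}.$$

*A second-moment bound.* Consider two perturbations (B.4) of the same reference law, with parameters $(t,\alpha,\omega)$ and $(\tilde t,\tilde\alpha,\tilde\omega)$. Let $\mathcal L$ and $\tilde{\mathcal L}$ be their sign-averaged likelihood ratios with respect to $\mathbb P_*^n$. Then
$$E_*(\mathcal L\tilde{\mathcal L})=E(1+Z)^n\le Ee^{nZ},\qquad Z=\frac\Delta2E_X\!\int\frac{\partial_zH_+\,\partial_z\tilde H_+}{1+\partial_zG_*}\,dz,$$
where $E$ averages over two independent sets of signs.

Let $\bar\omega=\max(\omega,\tilde\omega)$, and condition on the signs of the coarser perturbation. Then $Z$ is a linear combination of at most $C\bar\omega^{d_+}$ independent signs. Each coefficient is at most $C\Delta\min(t,\tilde t)\,t^\alpha\tilde t^{\tilde\alpha}\bar\omega^{-d_+}$ in absolute value. Using $\cosh x\le e^{x^2/2}$ and $\bar\omega^2\ge\omega\tilde\omega$, we obtain
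$$E_*(\mathcal L\tilde{\mathcal L})\le\exp\Big\{C\,(Nt^\kappa)(N\tilde t^{\tilde\kappa})\,\frac{\min(t,\tilde t)}{\max(t,\tilde t)}\Big\}. \tag{B.5}$$

(i) Let $t$ be a small multiple of $N^{-1/\kappa}$, using the smaller of the two exponents if both growth conditions are imposed. Set $z_2=z_1+t$.

The first hypothesis is $G_*+H_+$, with change point $\Delta z_1$. The second has change point $\Delta z_2$. It is $G_*$ if M$_-$ is not imposed. Otherwise it is $G_*+H_-$, where $H_-$ is the mirror image of (B.4): it starts at $z_2$, extends to the left, and uses $(\mathcal S_-,\alpha',\beta')$. On an unperturbed side, (A.4) follows directly from the form of $\rho_\pm$. So all these laws belong to the required class.

By (B.5) with equal parameters, and its mirror image, each mixture is within total variation $1/8$ of $\mathbb P_*^n$. Their change points differ by $\Delta t$. Any estimator therefore errs by at least $\Delta t/2$ with probability at least $3/8$ under one of the mixtures.

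(ii) Set $z_2=21/4$, and use the exponent $\underline\alpha$ in $\rho_+$. Then $\mathbb P_*$ satisfies M$_+(\underline\alpha,\beta)$ with change point $\Delta z_2$.

Let $\alpha_k=\underline\alpha+k/\sqrt{\log N}$, $k=0,\dots,k_*-1$, be all such points in $[\underline\alpha,\overline\alpha]$. Thus $k_*\asymp\sqrt{\log N}$. Define $t_k$ by
$$Nt_k^{\kappa(\alpha_k,\beta,d_+)}=c_0\sqrt{\log\log N}.$$
Perturbing $\mathbb P_*$ by (B.4) with $(t_k,\alpha_k)$ gives change point $\Delta(z_2-t_k)$. The resulting laws satisfy M$_+(\alpha_k,\beta)$, since $\beta<\underline\alpha\le\alpha_k$.

We have $t_k/t_{k+1}\le e^{-c\sqrt{\log N}}$. For small $c_0$, (B.5) therefore gives
$$E_*\Big(\frac1{k_*}\sum_k\mathcal L_k\Big)^2\le\frac{(\log N)^{Cc_0^2}}{k_*}+1+o(1)\longrightarrow1 .$$
The overall mixture and $\mathbb P_*^n$ are at total variation $o(1)$.

Consider the event $\{\widehat\tau>\Delta(z_2-t_0/2)\}$. On it, the error under alternative $k$ is at least $\Delta t_k/2$. Off it, the error under $\mathbb P_*$ is at least $\Delta t_0/2$. One of these errors has probability at least $1/2-o(1)$. □

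### Proof of Theorem 4

Let $X$ be uniform on $2\Omega$. Divide $[0,1/\Delta]$ into intervals of length $5$, except that the last has length in $[5,10)$. Let $\rho(z)$ be the distance from $z$ to the set of endpoints, truncated at one.

The null law has $G=\varepsilon\rho\Psi_-$ and $s=0$. Alternative $k$ replaces $\Psi_-$ by $\Psi_+$ on the $k$th interior interval, and has $s=2$. By Lemma 4, all these laws lie in $\mathcal P$. When $N\le\log n$, the number $k_*$ of alternatives is at least of order $n/\log n$.

The single-observation likelihood ratios differ from one on disjoint sets, and each has $\chi^2$ divergence at most $C\Delta$. The uniform mixture of the $n$-sample alternatives therefore has $\chi^2$ divergence at most
$$k_*^{-1}(1+C\Delta)^n\le k_*^{-1}e^{CN}.$$
This tends to zero when $N\le c\log n$ with $c$ small. □

### Proof of Theorem 5

*The two priors.* Use the reference law of Theorem 3 with $z_2=21/4$. Write $d=d_-$, and let $u$ denote the coordinates of $P_-x$. Put
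$$t=c_0n^{-2/(2\alpha+1+\alpha d/q)},\qquad h=t^{\alpha/q}.$$
The assumption on $q$ gives $nh^d\to0$.

Choose a unit vector $b\in\mathcal S_+\cap\mathcal S_-^\perp$, and let $\xi_1(x)=b^\top x/4$. Let $k(u)\in\mathbb Z^d$ be determined by $u/h-k(u)\in[0,1)^d$. Choose a smooth compactly supported $\phi$ that equals one on $[0,1]^d$. With independent uniform signs $\sigma_k$, put
$$\xi_0(x)=\sum_k\sigma_k\phi(u/h-k).$$

Under both hypotheses, $X$ has density $1+\sigma_{k(u)}\xi_1(x)$ relative to the uniform law on $2\Omega$. This lies in $[1/2,3/2]$. Since $\xi_1$ has mean zero on every fiber of $P_-$, the law of $P_-X$ does not depend on the signs.

Under hypothesis $\iota\in\{0,1\}$, take $G=G_*+H_\iota$, where $H_\iota$ is (B.4) with $\xi=\xi_\iota$. We have $\|\partial_zH_\iota\|_q\le C\varepsilon$, so Lemma 4(a) applies.

Under hypothesis 0, the change point is $\Delta z_2$. The function $H_0$ depends only on $P_-x$, so it is allowed in both phases and can be absorbed into $g$ in M$_+$. In the density version, the remaining term is $r=\varepsilon v^\alpha\Psi_+/2$. In the hazard version, it is divided by $1-F_Y(\Delta z_2|x)$, a function of $P_-x$ with values in $[1/2,1]$ and bounded Hölder norm. Thus M$_+(\alpha,\alpha)$ holds.

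Under hypothesis 1, the change point is $\Delta(z_2-t)$. Differentiating in direction $b$ shows that $\xi_1$ and the quadratic and cubic parts of $\Psi_+$ are linearly independent modulo $\mathcal H(P_-)$. So (A.4) holds with $\beta=\alpha$, as in the proof of Theorem 3.

*Indistinguishability.* Condition on $P_-X_1,\dots,P_-X_n$, which have the same law under both hypotheses. Given the signs, one observation has conditional density
$$\{1+\sigma_{k(u)}\xi_1(x)\}\Big\{1+\frac{\partial_zH_\iota}{1+\partial_zG_*}\Big\}$$
relative to the reference law, with second factor one at $y=2$. Since $E\{\sigma_{k(u)}\xi_0(x)\}=1$, its average over the signs is the same for $\iota=0$ and $\iota=1$.

Join two observations when their projections are within $Ch$ of each other. For large $C$, distinct connected components involve disjoint sets of signs. They are therefore conditionally independent under both mixtures. A component of size one has the same law under both.

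For a component of size $m\ge2$, both mixture densities are at least $c^m$, and they differ by at most $C^mt^\alpha$. They agree unless some response lies in the support of (B.4), an event of reference probability at most $Cmt$. Their squared Hellinger distance is thus at most $C^mt^{2\alpha+1}$.

The density of $P_-X$ is bounded. Counting spanning trees bounds the expected number of components of size $m$ by
$$\binom nm m^{m-2}(Ch^d)^{m-1}\le n(Cnh^d)^{m-1}.$$
Squared Hellinger distance is subadditive over independent components. Since $nh^d\to0$, its value between the two mixtures is at most
$$\sum_{m\ge2}n(Cnh^d)^{m-1}C^mt^{2\alpha+1}\le Cn^2h^dt^{2\alpha+1}=Cc_0^{2\alpha+1+\alpha d/q}.$$
For small $c_0$, the total variation distance is at most $1/4$. The change points differ by $\Delta t$, which proves the theorem. □
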